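# Approximation Schemes for the Priority Facility Location Problem with Penalties in Minor-Free and Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks in which metrics the priority facility location problem with penalties becomes tractable. Demands are unit, and the number of service levels is part of the input. The problem is shown to be strongly NP-hard on edge-weighted stars, and solvable in polynomial time on graphs that exclude a fixed star as a minor. The main result is a randomized efficient polynomial-time approximation scheme for graphs that exclude any fixed minor and for metrics of fixed doubling dimension. This classifies the problem on every minor-closed class of graphs.

**Keywords** Approximation scheme, doubling metric, facility location problem, minor-free graph, priority.

# 1 Introduction

The uncapacitated facility location problem (UFLP) asks for a set of facilities that minimizes the opening cost plus the total distance from the clients to the open facilities. Its approximability in general metrics is now understood. Shmoys, et al.<sup>[1]</sup> obtained the first constant ratio, Li<sup>[2]</sup> reached 1.488, and Guha and Khuller<sup>[3]</sup> proved the lower bound $1.463\cdots$. Hajiaghayi, et al.<sup>[4]</sup> recently attained this bound, building on the $k$-median algorithm in [5].

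Much better solutions can be found in the metrics that model maps and road networks. The UFLP is solvable exactly on trees<sup>[6]</sup>. It has a polynomial-time approximation scheme (PTAS) in the Euclidean plane<sup>[7]</sup>, in doubling metrics<sup>[8]</sup>, in minor-free graphs with uniform opening costs<sup>[9]</sup>, and in planar graphs with arbitrary opening costs<sup>[10]</sup>.

In the priority facility location problem of Ravi and Sinha<sup>[11]</sup>, a facility is opened at one of $L$ levels, and it serves only the clients whose requirement does not exceed that level. Mahdian<sup>[12]</sup> gave a 3-approximation algorithm, and Li, et al.<sup>[13]</sup> improved the ratio to 1.8526. Wang, Xu and Wu<sup>[14]</sup> allowed clients to be rejected at a penalty. For this priority facility location problem with penalties (PFLPWP) they obtained the same two ratios.

These three papers treat general metrics. Here we ask whether the exact algorithms and approximation schemes for special metrics survive the introduction of priorities. We know of no earlier work on this question. For unit demands, arbitrary opening costs and penalties, and $L$ given in the input, we prove the following.

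1. On graphs with no $K_{1,t}$ minor, the PFLPWP is solvable in polynomial time for every fixed $t$ (Theorem 3.2).
2. On edge-weighted stars it is strongly NP-hard, even if no client may be rejected (Theorem 3.3).
3. On graphs that exclude a fixed minor, and in metrics of fixed doubling dimension, a randomized algorithm achieves expected ratio $1+\varepsilon$ in time $C(\varepsilon)N^{O(1)}$ (Theorem 5.5). Here $N$ is the input length, and the exponent depends on neither $\varepsilon$ nor $L$. Such an algorithm is called an efficient PTAS.

The third result covers trees, planar graphs and Euclidean spaces of fixed dimension.

The difficulty is the following. A dynamic program for the UFLP records one number at each portal, namely the distance to the nearest open facility. With priorities it needs one number for every level, and these numbers range over many scales. We separate the scales by random partitions that never cut near the locally highest facilities of an approximate solution. A whole cluster then behaves like a single site with a level-dependent opening cost. Within one range of scales, we round levels to nested sets of quantiles, so that the rounding errors do not accumulate.

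Several ingredients come from earlier work. Portals were used for facility location in [7], the opening of badly cut facilities of an approximate solution is due to [8], and a separation of scales appears in [10]. We use an embedding of Filtser and Le<sup>[15]</sup>, and their idea of limiting errors by shortcuts in a tree decomposition. Our reduced penalties are modeled on the radii of Mettu and Plaxton<sup>[16]</sup>, and the quantiles resemble linear grouping<sup>[17]</sup>. The hardness gadget was suggested by the covering instances of Chan and Grant<sup>[18]</sup>.

Section 2 defines the problem and states the known results we need. Section 3 treats exact solvability. Section 4 handles one range of scales, Section 5 gives the approximation scheme, and Section 6 concludes.

# 2 Priority Facility Location Problem with Penalties

An instance consists of a finite metric space $(V,d)$, a set $\mathcal F$ of sites and a set $\mathcal C$ of $n$ clients. Sites and clients are located at points of $V$, and several may share a point. A *facility* is a pair $(i;l)$ with $i\in\mathcal F$ and $l\in\{1,\dots,L\}$. Its opening cost $f_i(l)\ge0$ is non-decreasing in $l$. Client $j$ has a requirement $l_j\in\{1,\dots,L\}$ and a penalty $p_j\ge0$. Facility $(i;l)$ is *eligible* for $j$ if $l\ge l_j$. All numbers are rational.

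For a set $S$ of facilities, let $f(S)$ be its opening cost. Let $d_j(S)$ be the distance from $j$ to the nearest eligible member of $S$, or $\infty$ if there is none. The objective is to minimize
$$\mathrm{cost}(S)=f(S)+\sum_{j\in\mathcal C}s_j(S),\qquad s_j(S)=\min\{p_j,d_j(S)\}.\tag{1}$$
The optimal value is denoted by $\mathrm{OPT}$. An instance is *on a graph* $G$ if $G$ is connected, has positive edge lengths, and $(V,d)$ is its shortest-path metric.

We use [14, Theorem 3.4]: a solution of cost at most $3\,\mathrm{OPT}$ can be found in polynomial time.

Let $B(x,\rho)$ be the closed ball of radius $\rho$ about $x$. A partition *cuts* a ball if the ball meets at least two parts. A metric has *doubling dimension* at most $k$ if every ball is covered by $2^k$ balls of half its radius. The approximation scheme needs only the following two known properties of the metric.

**Lemma 2.1** *Fix $k$. Suppose that $(V,d)$ is the metric of a $K_k$-minor-free graph, or has doubling dimension at most $k$.*

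(a) *There is a constant $\beta=\beta(k)$ such that, for every $D>0$, one can sample in polynomial time a partition of $V$ into parts of diameter at most $D$ that cuts each ball $B(x,\rho)$ with probability at most $\beta\rho/D$.*

(b) *For every $\xi\in(0,1)$ there is a constant $C=C(k,\xi)$ with the following property. Given $Z\subseteq V$ of diameter at most $D$, one can sample in time $CN^{O(1)}$ an edge-weighted graph $\Gamma$ whose vertex set contains $Z$, with a tree decomposition of width at most $C(\log\log N)^2$. For all $x,y\in Z$,*
$$d_\Gamma(x,y)\ge d(x,y),\qquad \mathbb E\,d_\Gamma(x,y)\le d(x,y)+\xi D.$$

*Proof* For minor-free graphs, (a) is the padded decomposition theorem (see [19, 20]). Filtser and Le<sup>[15]</sup> proved (b) when $Z$ is the whole vertex set. A tree decomposition of the stated order of width can in any case be recovered by [21]. For general $Z$, take $z\in Z$ and apply their theorem, with $\xi/4$, to the subgraph induced by $B(z,2D)$. This subgraph has diameter at most $4D$ and preserves the distances within $Z$.

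For doubling metrics both constructions are standard. For (a), take a $D/4$-net and one uniform radius in $[D/4,D/2]$. Assign each point to the first net point within that radius. If $\rho\le D$, only the $2^{O(k)}$ net points within $2D$ of $x$ can cut $B(x,\rho)$, and each does so with probability at most $8\rho/D$. For (b), take a $\xi D/4$-net of $Z$, whose size is bounded in terms of $k$ and $\xi$. Make it a clique, and attach every other point of $Z$ to its nearest net point, with edge lengths given by $d$. ∎

# 3 Exact Algorithm

This section shows that stars are the only obstacle to solving the PFLPWP exactly on a minor-closed class.

## 3.1 The Exact Algorithm

Let the instance be on a graph $G$. A *region* is a nonempty set $R\subseteq V$ that induces a connected subgraph. Let $\partial R$ be the set of vertices outside $R$ with a neighbor in $R$. Write $f_v(l)$ for the least cost of a level-$l$ facility at vertex $v$. A minimum over the empty set is $\infty$.

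**Algorithm 1** (The exact algorithm)

**Step 1** List all regions $R$, and set $\Phi(R,0):=0$.

**Step 2** In increasing order of $l\ge1$, and then of $|R|$, let $\Phi(R,l)$ be the smaller of
$$\Phi(R,l-1)+\sum_{j\text{ in }R:\ l_j=l}\min\{p_j,d(j,\partial R)\}\quad\text{and}\quad\min_{v\in R}\Big\{f_v(l)+\sum_{R'}\Phi(R',l)\Big\}.$$
Here $R'$ ranges over the components of $G[R\setminus\{v\}]$.

**Step 3** Return a solution of value $\Phi(V,L)$ by backtracking.

## 3.2 Analysis of Algorithm 1

The subproblem $(R,l)$ contains the clients in $R$ with $l_j\le l$. Facilities of level at most $l$ may be opened in $R$, and every vertex of $\partial R$ holds a free facility of level $l$. Distances are those of $G$.

**Lemma 3.1** *The optimal value of the subproblem $(R,l)$ is $\Phi(R,l)$.*

*Proof* We use induction in the order of Step 2. If a solution opens no level-$l$ facility in $R$, each client with $l_j=l$ pays $\min\{p_j,d(j,\partial R)\}$. What remains is an arbitrary solution of $(R,l-1)$.

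Otherwise it opens a level-$l$ facility at some $v\in R$, and the clients at $v$ pay nothing. Let $R'$ be a component of $G[R\setminus\{v\}]$. Since $\partial R'\subseteq\partial R\cup\{v\}$, every vertex of $\partial R'$ holds a level-$l$ facility. Every path leaving $R'$ meets $\partial R'$, so no other facility outside $R'$ helps the clients in $R'$. The problem therefore splits into the independent subproblems $(R',l)$. ∎

**Theorem 3.2** *On graphs with no $K_{1,t}$ minor, Algorithm 1 solves the PFLPWP in time $N^{O(t)}$.*

*Proof* Contracting a region $R$ shows that $|\partial R|<t$. Since $R$ is a component of $G-\partial R$, all regions can be listed in time $|V|^{O(t)}$. The subproblem $(V,L)$ is the given instance, so Lemma 3.1 applies. ∎

## 3.3 Hardness on Stars

**Theorem 3.3** *The PFLPWP is strongly NP-hard on edge-weighted stars, even if no client may be rejected.*

*Proof* We reduce from vertex cover. Let the given graph have vertex set $U$ and edges $e=1,\dots,m$, where $e$ joins $a_e$ and $b_e$. Put $L=2m$, $K=3m+3$, and
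$$\alpha_u=\sum_{e\ni u}(K+3e)+|\{e:b_e=u\}|\qquad(u\in U).$$

Every leaf of the star carries one site, which has a *price* and a *cap*. Opening the site costs the price at levels up to the cap, and a large number $\Omega$ at higher levels.

| Leaf | Distance to the center | Cap | Price |
|---|---|---|---|
| first leaf of edge $e$ | $3e$ | $2e-1$ | $2$ |
| second leaf of edge $e$ | $3e+1$ | $2e$ | $1$ |
| third leaf of edge $e$ | $3e+2$ | $2e$ | $0$ |
| leaf of vertex $u$ | $K$ | $L$ | $\alpha_u+1$ |

Each edge $e$ has three clients. Two have requirement $2e-1$ and lie at the center and at the leaf of $a_e$. The third has requirement $2e$ and lies at the leaf of $b_e$. All penalties equal $\Omega$. Take $\Omega$ to be one more than the cost of opening every site at its cap and serving all clients.

An optimal solution rejects no client. We may assume that it opens sites only at their caps and that it opens every third leaf. Let $z_u=1$ if the leaf of $u$ is closed, and $z_u=0$ otherwise.

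A client of $e$ that is not served at its own point uses one of the three leaves of $e$. Indeed, the leaves of earlier edges are ineligible, and all remaining leaves are farther away than the third leaf of $e$. Write $a=a_e$ and $b=b_e$. The clients and the leaves of $e$ together cost $3e+(K+3e)(z_a+z_b)$ plus
$$2+2z_a+2z_b,\qquad 2+2z_b,\qquad 2+z_a+z_b,\qquad\text{or}\qquad 3+z_b,$$
according as neither, only the first, only the second, or both of the first two leaves are open. For $z_a,z_b\in\{0,1\}$, the least of these four values is $2+z_b+z_az_b$. Hence
$$\mathrm{OPT}=\sum_e(3e+2)+\sum_u\alpha_u+\min_{z\in\{0,1\}^U}\Big\{\sum_u(1-z_u)+\sum_ez_{a_e}z_{b_e}\Big\}.$$
The expression in braces counts the chosen vertices and the uncovered edges. An uncovered edge can be covered by one more vertex, so the minimum is the size of a smallest vertex cover. All numbers in the instance are polynomially bounded integers. ∎

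# 4 Algorithm for Flat Instances

A *$\Lambda$-flat instance* has a set $\mathcal Y$ of vertices of an edge-weighted graph $\Gamma$, with $d_\Gamma(y,y')\ge1$ for distinct $y,y'\in\mathcal Y$. Each $y\in\mathcal Y$ has an arbitrary cost function $g_y:\{0,\dots,L\}\to[0,\infty]$. Client $j$ has a location $y_j\in\mathcal Y$, a requirement $l_j\in\{1,\dots,L\}$ and a penalty $\pi_j\in[0,\Lambda]$. A solution is a map $\lambda:\mathcal Y\to\{0,\dots,L\}$. Its cost is $g(\lambda)+\mathrm{serv}_\Gamma(\lambda)$, where
$$g(\lambda)=\sum_yg_y(\lambda(y)),\qquad \mathrm{serv}_\Gamma(\lambda)=\sum_j\min\Big\{\pi_j,\ \min_{y:\lambda(y)\ge l_j}d_\Gamma(y_j,y)\Big\}.\tag{2}$$

We solve such instances approximately, with no loss on the term $g(\lambda)$. This matters because the algorithm will be applied recursively.

## 4.1 The Algorithm

The input is a $\Lambda$-flat instance, a tree decomposition of $\Gamma$ of width $w$, and numbers $\varepsilon,\eta\in(0,1)$.

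**Algorithm 2** (The algorithm for flat instances)

**Stage 1** (Preparing the tree and the levels)

**Step 1** By [22], make the decomposition rooted and binary, with depth $O(\log|V(\Gamma)|)$ and bags of size at most $W=3w+3$. Give each $y\in\mathcal Y$ its own leaf with bag $\{y\}$. To do so, duplicate each node and hang a balanced binary tree from the copy. The resulting depth $h\ge1$ is still logarithmic. Put
$$b=\lceil\sqrt h\,\rceil,\qquad\delta=\frac{\varepsilon}{4b},\qquad K=\Big\lceil\frac{\Lambda+1}{\delta}\Big\rceil,\qquad\theta=\frac{\eta}{(h+1)W(K+1)}.$$

**Step 2** For a non-root node $v$, let $v^-$ be its parent, and let $v^*$ be its nearest proper ancestor whose depth is divisible by $b$. The root has depth 0. Draw arcs $v\to v^-$ and $v\to v^*$.

**Step 3** For a node $u$, let $\mathcal C_u$ be the set of clients whose leaves are in the subtree of $u$. Let $\Pi_u(l)$ be the total penalty of those with $l_j\le l$, and let $\Pi_u=\Pi_u(L)$. Define
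$$Q_u=\Big\{l\ge1:\ \Big\lfloor\frac{\Pi_u(l)}{\theta\Pi_u}\Big\rfloor>\Big\lfloor\frac{\Pi_u(l-1)}{\theta\Pi_u}\Big\rfloor\Big\},$$
with $Q_u=\emptyset$ if $\Pi_u=0$. Let $\mathcal L_u$ be the union of $\{0\}$, $Q_u$ and the sets $Q_v$ of all ancestors $v$ of $u$. Write $\lfloor l\rfloor_u$ for the largest element of $\mathcal L_u$ not exceeding $l$.

**Stage 2** (Minimizing an estimated cost)

**Step 1** A *table at $u$* is a map $M:\mathrm{bag}(u)\times\{0,\dots,K\}\to\mathcal L_u$. The entry $M(x,k)$ stands for a level available within distance $k\delta$ of $x$. The *transfer* of any table $M$ to a node $u$ is
$$\mathrm{tr}_u(M)(x,k)=\big\lfloor\max\{M(x',k'):\ k'\delta+d_\Gamma(x',x)\le k\delta\}\big\rfloor_u .$$
An empty maximum is 0, and maxima of tables are taken entry by entry.

**Step 2** A solution $\lambda$ determines two tables $M_u$ and $\overline M_u$ at every node $u$. At the leaf $u$ of a point $y$, let $M_u(y,k)=\lfloor\lambda(y)\rfloor_u$ for all $k$. At every other node let
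$$M_u=\max_{v\to u}\mathrm{tr}_u(M_v).\tag{3}$$
At the root let $\overline M_u=M_u$. At every non-root node $v$ let
$$\overline M_v=\max\{M_v,\ \mathrm{tr}_v(\overline M_{v^-}),\ \mathrm{tr}_v(\overline M_{v^*})\}.\tag{4}$$

**Step 3** Define $e_j(\lambda)=0$ if $\lambda(y_j)\ge l_j$. Otherwise, with $v$ the leaf of $y_j$, define
$$e_j(\lambda)=\min\big\{\pi_j,\ \min\{k\delta:\overline M_v(y_j,k)\ge l_j\}\big\}.$$
Return a solution that minimizes $g(\lambda)+\sum_je_j(\lambda)$.

## 4.2 Analysis of Algorithm 2

We first show how to carry out the last step, and then compare the estimates with the true costs.

**Lemma 4.1** *The running time of Algorithm 2 is $2^{O(WK\log(hWK/\eta))}$ times a polynomial in its input length.*

*Proof* Since $|Q_u|\le1/\theta$, there are at most $J=(1+(h+1)/\theta)^{W(K+1)}$ tables at any node.

For a non-root node $v$, let $M'_v$ be the maximum of $\mathrm{tr}_{v^*}(M_z)$ over the nodes $z$ in the subtree of $v$ with $z^*=v^*$. Label $v$ by $(M_v,\overline M_v,M'_v,\overline M_{v^*})$, and omit the last two tables at the root. At a leaf, $M'_v=\mathrm{tr}_{v^*}(M_v)$.

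Let $u$ be an internal node, and let $v$ range over its children. If the depth of $u$ is divisible by $b$, then
$$M_u=\max_vM'_v,\qquad M'_u=\mathrm{tr}_{u^*}(M_u),\qquad\overline M_{v^*}=\overline M_u,$$
where the middle equation is absent at the root. Otherwise
$$M_u=\max_v\mathrm{tr}_u(M_v),\qquad M'_u=\max\{\mathrm{tr}_{u^*}(M_u),\max_vM'_v\},\qquad\overline M_{v^*}=\overline M_{u^*}.$$

These equations and (4) involve only the labels of a node and its children. Together with the conditions at the leaves and the root, they have exactly one solution for each $\lambda$. The objective is a sum over the points $y$, and the term of $y$ depends only on $\lambda(y)$ and the label of its leaf. We can therefore compute, bottom-up, the least cost of each subtree for each label of its root. At most $J^{12}$ combinations of labels are examined at a node. ∎

**Lemma 4.2** *Every solution $\lambda$ satisfies*
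$$\mathrm{serv}_\Gamma(\lambda)\le\sum_je_j(\lambda)\le(1+\varepsilon)\,\mathrm{serv}_\Gamma(\lambda)+\eta\sum_j\pi_j .$$

*Proof* Call a table $M$ *sound* if, whenever $M(x,k)\ge1$, some $y$ has $\lambda(y)\ge M(x,k)$ and $d_\Gamma(x,y)\le k\delta$. The tables $M_u$ at the leaves are sound. Maxima preserve soundness, and so do transfers, by the triangle inequality. This proves the first inequality.

For the second, always $e_j\le\pi_j$, and $e_j=0$ if $j$ is served at its own point. So consider a client $j$ served in (2) by a point $y\ne y_j$ at distance $c$, where $1\le c\le\pi_j\le\Lambda$. Let $u$ be the lowest common ancestor of the leaves of $y$ and $y_j$.

Any node reaches any of its ancestors along at most $2b$ arcs. To see this, follow arcs $v\to v^*$ as long as they do not pass the ancestor, and then follow parent arcs. Hence there are nodes $v_0,\dots,v_a=u,\dots,v_z$, with $z\le4b$, that lie in this order on the tree path from the leaf $v_0$ of $y$ to the leaf $v_z$ of $y_j$. They satisfy $v_{i-1}\to v_i$ for $i\le a$ and $v_i\to v_{i-1}$ for $i>a$.

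Fix a shortest path from $y$ to $y_j$ in $\Gamma$, and let $x_i$ be its first vertex in $\mathrm{bag}(v_i)$. The nodes whose bags meet a given prefix of this path form a subtree. Therefore all $x_i$ exist, and $x_0=y,x_1,\dots,x_z=y_j$ occur in this order, possibly with repetitions. Put $k_0=0$ and $k_i=k_{i-1}+\lceil d_\Gamma(x_{i-1},x_i)/\delta\rceil$. Then
$$k_z\delta\le c+z\delta\le c+\varepsilon\le K\delta .$$

The sets $\mathcal L_{v_i}$ shrink as $i$ goes from $0$ to $a$, so (3) gives $M_{v_i}(x_i,k_i)\ge\lfloor\lambda(y)\rfloor_{v_i}$ for $i\le a$. In particular,
$$\mu:=M_u(x_a,k_a)\ge\lfloor\lambda(y)\rfloor_u .$$
For $i\ge a$ we have $\mu\in\mathcal L_{v_i}$, so (4) gives $\overline M_{v_i}(x_i,k_i)\ge\mu$. If $\mu\ge l_j$, it follows that $e_j\le c+\varepsilon\le(1+\varepsilon)c$.

If $\mu<l_j$, charge $\pi_j$ to the triple $(u,x_a,k_a)$. Since $l_j\le\lambda(y)$, the interval $(\mu,l_j]$ contains no element of $Q_u$. All clients charged to one triple belong to $\mathcal C_u$ and share the value $\mu$. Let $l$ be their largest requirement. By the definition of $Q_u$, their total penalty is at most $\Pi_u(l)-\Pi_u(\mu)\le\theta\Pi_u$. The total charge is therefore at most
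$$W(K+1)\,\theta\sum_u\Pi_u\le W(K+1)\,\theta\,(h+1)\sum_j\pi_j=\eta\sum_j\pi_j .$$
This proves the second inequality. ∎

Since Algorithm 2 minimizes the estimated cost, Lemma 4.2 gives the result of this section.

**Theorem 4.3** *For every solution $\lambda^*$ of a $\Lambda$-flat instance, the output $\lambda$ of Algorithm 2 satisfies*
$$g(\lambda)+\mathrm{serv}_\Gamma(\lambda)\le g(\lambda^*)+(1+\varepsilon)\,\mathrm{serv}_\Gamma(\lambda^*)+\eta\sum_j\pi_j .$$

# 5 The Approximation Scheme

We now reduce the PFLPWP to $\Lambda$-flat instances, where $\Lambda$ depends only on $\varepsilon$ and $\beta$.

## 5.1 The Algorithm

Let the metric be as in Lemma 2.1. Scale the instance so that distinct points are at distance at least 1. Let $0<\varepsilon\le1/3$, let $H_n$ be the $n$th harmonic number, and put
$$q=\Big\lceil\frac1\varepsilon\Big(3+\log_2\frac{\beta+8}{\varepsilon}\Big)\Big\rceil,\qquad\Lambda=2^q\ge4,\qquad\eta=\frac{\varepsilon}{2H_n+1}.$$

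**Algorithm 3** (The approximation scheme)

**Stage 1** (Reducing the penalties)

**Step 1** Compute a solution $A$ with $\mathrm{cost}(A)\le3\,\mathrm{OPT}$. Assign each client with $d_j(A)<p_j$ to a nearest eligible facility of $A$. For the other clients set $p'_j=p_j$.

**Step 2** For $a\in A$, list its clients as $j_1,\dots,j_m$ in non-increasing order of requirement. Put $\kappa_a=f(\{a\})+2\sum_{i=1}^md(j_i,a)$, and define
$$\rho_k=\min\Big\{\rho\ge0:\sum_{i\le k}\min\{p_{j_i},\rho\}\ge\kappa_a\Big\},\qquad p'_{j_k}=\min\{p_{j_k},\ \rho_k+d(j_k,a)\}.$$
Here $\rho_k=\infty$ if no such $\rho$ exists. Let $\mathrm{cost}'$ be the objective (1) with the penalties $p'$.

**Stage 2** (Separating the scales)

**Step 1** Fix an order of $A$ by non-increasing level, and let $\mathcal N_{1/2}=A$. For $s=1,2,4,\dots$, scan $\mathcal N_{s/2}$ in this order. Put a facility into $\mathcal N_s$ if it is farther than $s$ from all facilities already there. Let $r(a)$ be the largest $s$ with $a\in\mathcal N_s$. The first facility has $r(a)=\infty$, and no other remains once $s$ reaches the diameter of $V$.

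**Step 2** Choose $\zeta\in\{0,\dots,q-1\}$ uniformly, and put $D_t=2^{tq-\zeta-1}$ for $t\ge0$. Let $T\ge1$ be the first index such that $D_T$ is at least the diameter of $V$ and at least every $p'_j$. Let $\mathcal P_0$ be the partition of $V$ into single points, and let $\mathcal P_T=\{V\}$.

**Step 3** For $0<t<T$, sample a partition by Lemma 2.1(a) with $D=D_t$. Choose $R_t\in[D_t/4,D_t/2]$ uniformly. For each $a\in\mathcal N_{D_t}$, remove $B(a,R_t)$ from the sampled parts and make it a new part. These balls are disjoint, so the result is a partition $\mathcal P_t$ into parts of diameter at most $D_t$.

**Step 4** Call a ball of radius $\rho>0$ *badly cut* if it is cut by some $\mathcal P_t$ with $D_t\ge\varepsilon\rho$. Define
$$A^+=\{a\in A:\ r(a)<\infty\text{ and }B(a,3r(a))\text{ is badly cut}\},\qquad p''_j=\min\{p'_j,d_j(A^+)\}.$$

**Step 5** The *$t$-clusters* are the parts of the common refinement of $\mathcal P_t,\dots,\mathcal P_T$. The *children* of a $(t+1)$-cluster are the $t$-clusters inside it. Choose a point $z_X$ in every cluster $X$.

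For $x\ne y$, let $\tau=\tau(x,y)$ be the largest index such that $\mathcal P_\tau$ separates $x$ and $y$. With $Y$ and $Y'$ their $\tau$-clusters, define
$$\hat d(x,y)=d(z_Y,z_{Y'})+4D_\tau,\qquad\hat d(x,x)=0.$$
Define $\hat d_j(S)$ from $\hat d$ in the same way as $d_j(S)$ from $d$. For a $t$-cluster $X$ and a set $S$ of facilities in $X$, let
$$\mathrm{cost}_X(S)=f(S)+\sum_{j\text{ in }X}\min\{p''_j,\ 2D_t,\ \hat d_j(S)\}.$$

**Stage 3** (Solving the clusters)

For every cluster $X$ and every $l\in\{0,\dots,L\}$, we compute a set $S_X(l)$ of facilities in $X$ whose highest level is at least $l$. The empty set has highest level 0. Put $g_X(l)=\mathrm{cost}_X(S_X(l))$, or $g_X(l)=\infty$ if no set is found.

**Step 1** For a $0$-cluster, choose the best such set with at most one facility.

**Step 2** For $t=0,\dots,T-1$, carry out this step and the next for each $(t+1)$-cluster $X$. Apply Lemma 2.1(b) to the points $z_Y$ of its children, with $D=D_{t+1}$ and $\xi=\varepsilon/\Lambda$. For each child $Y$, attach to $z_Y$ a new vertex, also named $Y$, by an edge of length $D_t$. Call the resulting graph $\Gamma$.

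Give the vertex $Y$ the cost function $g_Y$. Place each client $j$ of the child $Y$ at this vertex, with penalty
$$\pi_j=\min\{p''_j,2D_{t+1}\}-\min\{p''_j,2D_t\}.$$
Measured in units of $2D_t$, this is a $\Lambda$-flat instance.

**Step 3** For each $l$ and each child $Y_0$, run Algorithm 2 with $g_{Y_0}(l')$ replaced by $\infty$ for all $l'<l$. Each output $\lambda$ of finite cost gives a candidate $\bigcup_YS_Y(\lambda(Y))$. Let $S_X(l)$ be a candidate for $l$ with the least $\mathrm{cost}_X$.

**Stage 4** (Greedy augmentation)

For the $T$-cluster $V$, choose $l$ minimizing $g_V(l)$, and set $S:=S_V(l)\cup A^+$. While some $a\in A\setminus S$ has $\mathrm{cost}'(S\cup\{a\})\le\mathrm{cost}'(S)$, add it to $S$. Return $S$.

## 5.2 Analysis of Algorithm 3

We bound the losses of the stages in turn. The first lemma shows that reducing the penalties loses nothing.

**Lemma 5.1** *We have $\sum_jp'_j\le(2H_n+1)\,\mathrm{cost}(A)$. The returned set $S$ satisfies $\mathrm{cost}(S)=\mathrm{cost}'(S)$.*

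*Proof* Fix $a\in A$. The numbers $\rho_k$ are non-increasing in $k$, and $\sum_{i\le k}\min\{p_{j_i},\rho_k\}\le\kappa_a$ by continuity.

Let $\nu_k=\min\{p_{j_k},\rho_k\}$. Given $x>0$, let $k$ be the last index with $\nu_k\ge x$, if there is one. Every index $i$ with $\nu_i\ge x$ contributes at least $x$ to the sum above, so there are at most $\kappa_a/x$ such indices. Thus the $i$th largest $\nu_k$ is at most $\kappa_a/i$, and $\sum_k\nu_k\le H_n\kappa_a$. Now $p'_{j_k}\le\nu_k+d(j_k,a)$, and every unassigned client has $p'_j=s_j(A)$. Summing proves the first claim.

If the second claim fails, some client has both $p'_j<p_j$ and $p'_j<d_j(S)$. Say $j=j_k$ in the list of $a$. Then $\rho_k$ is finite and $d_j(S)>\rho_k+d(j,a)$. So $a\notin S$, and every facility of $S$ of level at least $l_j$ is farther than $\rho_k$ from $a$.

For $i\le k$ we have $l_{j_i}\ge l_j$ and $p'_{j_i}\ge\min\{p_{j_i},\rho_k\}$. Hence $j_i$ pays at least $\min\{p_{j_i},\rho_k\}-d(j_i,a)$ in $\mathrm{cost}'(S)$. After $a$ is added, it pays at most $d(j_i,a)$. The total saving is at least
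$$\kappa_a-2\sum_{i\le k}d(j_i,a)\ge f(\{a\}).$$
This contradicts the termination of Stage 4. ∎

**Lemma 5.2** *Every fixed ball of radius $\rho>0$ is badly cut with probability at most $\varepsilon$.*

*Proof* Let the ball be $B(x,\rho)$, and fix $\zeta$. We first show that $\mathcal P_t$ cuts it with probability at most $(\beta+8)\rho/D_t$. This is clear for $t=T$. It holds for $t=0$ because a cut ball has $\rho\ge1>D_0$.

For $0<t<T$, let $a$ be the member of $\mathcal N_{D_t}$ nearest to $x$. (If $A$ is empty, there are no new parts.) If $R_t<d(x,a)-\rho$, no new part meets the ball. If $R_t\ge d(x,a)+\rho$, one new part contains it. The remaining values of $R_t$ have probability at most $8\rho/D_t$, and Lemma 2.1(a) gives the bound.

A given power of two is among the $D_t$ with probability at most $1/q$. Summing over the powers of two $D\ge\varepsilon\rho$, the probability of a bad cut is at most
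$$\frac1q\sum_D\min\Big\{1,\frac{(\beta+8)\rho}{D}\Big\}\le\frac1q\Big(\log_2\frac{\beta+8}\varepsilon+3\Big)\le\varepsilon .$$
This proves the lemma. ∎

Every $t$-cluster has diameter at most $D_t$. Distinct points $x,y$ with $\tau=\tau(x,y)$ lie in a common $(\tau+1)$-cluster. Since $\Lambda\ge4$, it follows that
$$d(x,y)\le\hat d(x,y)\le d(x,y)+6D_\tau,\qquad 4D_\tau\le\hat d(x,y)\le2D_{\tau+1}.\tag{5}$$

Fix an optimal solution $O$. The next lemma is the reason for ordering the nets $\mathcal N_s$ by level.

**Lemma 5.3** $\ \mathbb E\,[f(A^+)+\mathrm{cost}_V(O)]\le(1+607\varepsilon)\,\mathrm{OPT}$.

*Proof* By Lemma 5.2, $\mathbb Ef(A^+)\le\varepsilon f(A)\le3\varepsilon\,\mathrm{OPT}$.

Consider a client $j$. Let $\hat s_j$ be its term in $\mathrm{cost}_V(O)$, and let $\Delta_j=s_j(O)+s_j(A)$. If $s_j(O)$ equals $p_j$ or $0$, then $\hat s_j\le s_j(O)$. Otherwise $j$ is served by some $o\in O$ with $d(j,o)=s_j(O)\ge1$. Put $\tau=\tau(j,o)$.

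If $B(j,\Delta_j)$ is not badly cut, then $D_\tau<\varepsilon\Delta_j$, and (5) gives
$$\hat s_j\le s_j(O)+6\varepsilon\Delta_j.\tag{6}$$
We claim that, for every outcome of the random choices,
$$\hat s_j\le145\Delta_j.\tag{7}$$

If $j$ was not assigned in Stage 1, then $\hat s_j\le p_j=s_j(A)$. So suppose that $j$ was assigned to $a\in A$. Let $s$ be the power of two with $\Delta_j\le s<2\Delta_j$.

A facility dropped in the construction of $\mathcal N_{s'}$ is within $s'$ of a member of $\mathcal N_{s'}$ of at least the same level. Following these replacements from $a$, we find $a'\in\mathcal N_s$ that is eligible for $j$ and satisfies $d(a,a')\le1+2+4+\dots+s<2s$. Both $j$ and $o$ lie in $B(a',3s)$. There are two cases.

(i) $D_\tau\le12s$. By (5), $\hat s_j\le\Delta_j+72s\le145\Delta_j$.

(ii) $D_\tau>12s$. Then $0<\tau<T$, and $\mathcal P_\tau$ separates two points of $B(a',D_\tau/4)$. By Step 3 of Stage 2, this forces $a'\notin\mathcal N_{D_\tau}$. Hence $s\le r(a')<D_\tau$. The ball $B(a',3r(a'))$ contains $j$ and $o$, so it is cut by $\mathcal P_\tau$. Moreover $D_\tau>r(a')\ge3\varepsilon r(a')$. Therefore $a'\in A^+$, and $\hat s_j\le p''_j\le3s\le6\Delta_j$.

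This proves (7). By (6), (7) and Lemma 5.2, $\mathbb E\hat s_j\le s_j(O)+151\varepsilon\Delta_j$. Since $\sum_j\Delta_j\le4\,\mathrm{OPT}$, the lemma follows. ∎

For a cluster $X$, let $O_X$ be the set of facilities of $O$ in $X$, and let $\lambda^*(X)$ be its highest level.

**Lemma 5.4** *Fix the outcome of Stage 2. Every $t$-cluster $X$ satisfies*
$$\mathbb E\,g_X(\lambda^*(X))\le(1+\varepsilon)^2\,\mathrm{cost}_X(O_X)+\eta\sum_{j\text{ in }X}\min\{p''_j,2D_t\}.$$

*Proof* We use induction on $t$. For a $0$-cluster, keeping only a highest facility of $O_X$ does not increase $\mathrm{cost}_X$, so the claim holds.

Let $X$ be a $(t+1)$-cluster. For distinct children put $c(Y,Y')=d(z_Y,z_{Y'})+2D_t$, and put $c(Y,Y)=0$. Define $\mathrm{serv}_c$ as in (2), with $c$ in place of $d_\Gamma$. By Lemma 2.1(b), $d_\Gamma\ge c$ and $\mathbb E\,d_\Gamma\le(1+\varepsilon)c$ on pairs of children. Thus, for every fixed $\lambda$,
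$$\mathrm{serv}_c(\lambda)\le\mathrm{serv}_\Gamma(\lambda),\qquad\mathbb E\,\mathrm{serv}_\Gamma(\lambda)\le(1+\varepsilon)\,\mathrm{serv}_c(\lambda).\tag{8}$$

Suppose that each child $Y$ has a set $S_Y$ of facilities with highest level $\lambda(Y)$. Then
$$\mathrm{cost}_X\Big(\bigcup_YS_Y\Big)=\sum_Y\mathrm{cost}_Y(S_Y)+\mathrm{serv}_c(\lambda).\tag{9}$$
To check this, take a client $j$ in $Y$. By (5), the $\hat d$-distances from $j$ are at most $2D_t$ inside $Y$ and at least $4D_t$ outside $Y$. If $\lambda(Y)\ge l_j$, then $j$ contributes $\min\{p''_j,\hat d_j(S_Y)\}$ to both sides. Otherwise let $c_j=\min\{c(Y,Y'):\lambda(Y')\ge l_j\}$. Its contributions agree because
$$\min\{p''_j,\ 2D_{t+1},\ 2D_t+c_j\}=\min\{p''_j,2D_t\}+\min\{\pi_j,c_j\}.$$

Raising levels cannot increase $\mathrm{serv}_c$. So, by (8) and (9), the candidate obtained from an output $\lambda$ has $\mathrm{cost}_X$ at most $g(\lambda)+\mathrm{serv}_\Gamma(\lambda)$.

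Consider the run with $l=\lambda^*(X)$ and a child $Y_0$ with $\lambda^*(Y_0)=l$. The modification of $g_{Y_0}$ does not affect the solution $Y\mapsto\lambda^*(Y)$. Theorem 4.3 gives
$$g_X(\lambda^*(X))\le\sum_Yg_Y(\lambda^*(Y))+(1+\varepsilon)\,\mathrm{serv}_\Gamma(\lambda^*)+\eta\sum_{j\text{ in }X}\pi_j .$$
Take expectations, and apply (8) and the induction hypothesis. By the definition of $\pi_j$,
$$\mathbb E\,g_X(\lambda^*(X))\le(1+\varepsilon)^2\Big(\sum_Y\mathrm{cost}_Y(O_Y)+\mathrm{serv}_c(\lambda^*)\Big)+\eta\sum_{j\text{ in }X}\min\{p''_j,2D_{t+1}\}.$$
By (9), the expression in parentheses is $\mathrm{cost}_X(O_X)$. ∎

We can now prove the main result.

**Theorem 5.5** *Fix $k$. Consider the PFLPWP (1), with any number of levels, on $K_k$-minor-free graphs or in metrics of doubling dimension at most $k$. For every $\varepsilon>0$, a randomized algorithm returns a solution of expected cost at most $(1+\varepsilon)\,\mathrm{OPT}$ in time $C(k,\varepsilon)N^{O(1)}$. The exponent is independent of $\varepsilon$ and $L$.*

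*Proof* Since $d\le\hat d$ and $p''_j\le D_T$, every set $S'$ of facilities satisfies $\mathrm{cost}'(S'\cup A^+)\le f(A^+)+\mathrm{cost}_V(S')$. Stage 4 never increases $\mathrm{cost}'$. By Lemma 5.1, the output of Algorithm 3 therefore satisfies
$$\mathrm{cost}(S)\le f(A^+)+g_V(\lambda^*(V)).$$
Lemmas 5.4, 5.3 and 5.1 now give
$$\mathbb E\,\mathrm{cost}(S)\le(1+\varepsilon)^2\,\mathbb E\,[f(A^+)+\mathrm{cost}_V(O)]+\eta\sum_jp'_j\le\big((1+\varepsilon)^2(1+607\varepsilon)+3\varepsilon\big)\mathrm{OPT}.$$
The stated ratio follows after dividing $\varepsilon$ by an absolute constant.

The number of scales is polynomial in $N$. Hence so are the numbers of clusters, of embeddings and of calls to Algorithm 2. In each call, with hidden constants depending on $k$ and $\varepsilon$,
$$W=O((\log\log N)^2),\qquad h=O(\log N),\qquad K=O(\sqrt{\log N}),\qquad1/\eta=O(\log N).$$
The exponent in Lemma 4.1 is thus $O(\sqrt{\log N}\,(\log\log N)^3)$. This is at most $\log_2N+C'(k,\varepsilon)$ for a suitable constant $C'$, which proves the time bound. ∎

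Since $\mathrm{cost}(S)-\mathrm{OPT}\ge0$, Markov's inequality shows that the best of $m$ independent runs has ratio at most $1+2\varepsilon$ with probability at least $1-2^{-m}$.

**Corollary 5.6** *Let $\mathcal G$ be a minor-closed class of graphs, and consider the PFLPWP (1) on graphs in $\mathcal G$.*

(a) *If some star is missing from $\mathcal G$, the problem is solvable in polynomial time.*

(b) *If $\mathcal G$ contains all stars but not all graphs, the problem is strongly NP-hard and has a randomized efficient PTAS. It has no fully polynomial-time approximation scheme unless* P = NP.

(c) *If $\mathcal G$ contains all graphs, the problem has no PTAS unless* P = NP.

*Proof* Part (a) is Theorem 3.2. In (b), the class excludes some $K_k$, so Theorems 3.3 and 5.5 apply. The instances in Theorem 3.3 have integer data and polynomially bounded optima, so a fully polynomial scheme would solve them exactly. Part (c) holds already for the UFLP<sup>[3]</sup>. ∎

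# 6 Conclusion

Priorities make exact optimization hard already on stars. For unit demands, however, approximation schemes exist in minor-free graphs and in doubling metrics, however many levels there are.

Three questions remain. Our bound on the running time is doubly exponential in a polynomial of $1/\varepsilon$, and this may be far from optimal. The scheme is randomized, and we have not derandomized it. Finally, Lemma 5.1 uses unit demands. Polynomially bounded integer demands can be handled by copying clients, but demands written in binary are not covered.

# References

[1] Shmoys D B, Tardos É, and Aardal K, Approximation algorithms for facility location problems, *Proceedings of STOC*, 1997, 265–274.

[2] Li S, A 1.488 approximation algorithm for the uncapacitated facility location problem, *Inform. Comput.*, 2013, **222**: 45–58.

[3] Guha S and Khuller S, Greedy strikes back: Improved facility location algorithms, *J. Algorithms*, 1999, **31**: 228–248.

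[4] Hajiaghayi M, Mahdian M, and Mirrokni V, Metric facility location at the approximation threshold, arXiv:2611.35229, 2026.

[5] OpenAI, The approximation threshold for metric $k$-median, preprint, github.com/openai/math, 2026.

[6] Kolen A, Solving covering problems and the uncapacitated plant location problem on trees, *European J. Oper. Res.*, 1983, **12**: 266–278.

[7] Arora S, Raghavan P, and Rao S, Approximation schemes for Euclidean $k$-medians and related problems, *Proceedings of STOC*, 1998, 106–113.

[8] Cohen-Addad V, Feldmann A E, and Saulpic D, Near-linear time approximation schemes for clustering in doubling metrics, *J. ACM*, 2021, **68**(6).

[9] Cohen-Addad V, Klein P N, and Mathieu C, Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics, *SIAM J. Comput.*, 2019, **48**: 644–667.

[10] Cohen-Addad V, Pilipczuk M, and Pilipczuk M, A polynomial-time approximation scheme for facility location on planar graphs, *Proceedings of FOCS*, 2019.

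[11] Ravi R and Sinha A, Multicommodity facility location, *Proceedings of SODA*, 2004, 342–349.

[12] Mahdian M, Facility location and the analysis of algorithms through factor-revealing programs, Ph.D. thesis, Massachusetts Institute of Technology, 2004.

[13] Li G, Wang Z, and Wu C, Approximation algorithms for the stochastic priority facility location problem, *Optimization*, 2013, **62**(7): 919–928.

[14] Wang F, Xu D, and Wu C, Approximation algorithms for the priority facility location problem with penalties, *J. Syst. Sci. Complex.*, 2015, DOI: 10.1007/s11424-014-2157-2.

[15] Filtser A and Le H, Low treewidth embeddings of planar and minor-free metrics, *Proceedings of FOCS*, 2022.

[16] Mettu R R and Plaxton C G, The online median problem, *SIAM J. Comput.*, 2003, **32**: 816–832.

[17] Fernandez de la Vega W and Lueker G S, Bin packing can be solved within $1+\varepsilon$ in linear time, *Combinatorica*, 1981, **1**: 349–355.

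[18] Chan T M and Grant E, Exact algorithms and APX-hardness results for geometric packing and covering problems, *Comput. Geom.*, 2014, **47**: 112–124.

[19] Klein P, Plotkin S A, and Rao S, Excluded minors, network decomposition, and multicommodity flow, *Proceedings of STOC*, 1993, 682–690.

[20] Abraham I, Gavoille C, Gupta A, Neiman O, and Talwar K, Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs, *SIAM J. Comput.*, 2019, **48**: 1120–1145.

[21] Bodlaender H L, Drange P G, Dregi M S, Fomin F V, Lokshtanov D, and Pilipczuk M, A $c^kn$ 5-approximation algorithm for treewidth, *SIAM J. Comput.*, 2016, **45**: 317–378.

[22] Bodlaender H L and Hagerup T, Parallel algorithms with optimal speedup for bounded treewidth, *SIAM J. Comput.*, 1998, **27**: 1725–1746.
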